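# Almost Instance-Optimal Stable Matching under Two-Sided Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the optimal competitive ratio for finding a stable matching when the preference lists of both sides must be elicited, in three query models. If lists are read from the top and nobody may be assigned a partner they have not named, the ratio tends to $2$. With random access to the lists, it is $\Theta(\log n)$. If lists are read from the top and unnamed partners are allowed, it is $\Theta(n)$. The upper bounds are deterministic, and the lower bounds hold for randomized algorithms. In the first two models, deferred acceptance has ratios $\Theta(n)$ and $\Theta(\sqrt n)$, even in the better of its two directions. Our algorithm, *Interleaved Deferred Acceptance* (IDA), transfers to matching markets the interleaving of feasibility and optimality tests that Hou, Tan and Zhong [1] used for variance-constrained bandits.

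**Index Terms.** Stable matching, preference elicitation, competitive analysis, instance optimality.

## I. Introduction

In a stable marriage market, each of $n$ men and $n$ women ranks the other side. The task is to match them so that no man and woman prefer each other to their partners [2]. When the rankings have to be elicited, the natural cost of an algorithm is the number of list entries it asks for. In the worst case this is $\Theta(n^2)$. In many markets, however, $O(n)$ well-chosen entries already prove that some matching is stable. We ask how close an algorithm can come to the cheapest such proof, on every market, if it starts out knowing nothing about either side.

We approach this question through the constrained bandit problem of Hou, Tan and Zhong [1]. There an arm can be dismissed either as suboptimal or as infeasible, and settling feasibility first is wasteful. Their algorithm interleaves the two tests. Their analysis fixes a separator unknown to the algorithm and shows that at least one of the two sampled arms is still unresolved [1, Lemma 3].

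A man in a marriage market also seeks his best feasible option, namely the best woman who would accept him. Deferred acceptance settles the feasibility of each proposal before he moves on. We interleave the two sides instead, and use an unknown stable matching as the separator. The new difficulty is that feasibility is no longer set by a fixed threshold: it depends on the outcomes of all the other agents.

### A. Literature Review

Knuth [3] asked whether the quadratic cost of deferred acceptance can be improved. Ng and Hirschberg [4] proved an $\Omega(n^2)$ worst-case bound under random access, and Gonczarowski *et al.* [5] extended it to randomized algorithms and arbitrary Boolean queries. The instance-by-instance benchmark that we use is in the spirit of Fagin *et al.* [6].

Competitive elicitation has been studied in depth when only one side has preferences. Hosseini *et al.* [7] introduced next-best queries and showed that the optimal ratio for Pareto optimality is $\Theta(\sqrt n)$. Peters [8] obtained the optimal ratio $3/2$ for rank-maximality, and also studied the queries of [4] under the name *hybrid queries*. Shah and Yu [9] consider next-best queries in voting.

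For stability, Rastegari *et al.* [10] study interview policies, Drummond and Boutilier [11] give elicitation heuristics, and Athanasopoulos *et al.* [12] give elimination algorithms for noisy feedback. The closest work is that of Bampis *et al.* [13]. They show that deferred acceptance is $1$-competitive for comparison queries when one side's lists are known. With both sides unknown, they give tight bounds for verifying a given matching. To our knowledge, the optimal ratio for *finding* a stable matching with both sides unknown was open in the query models of [4], [7] and [8].

Algorithms in which both sides extend their lists or make proposals have been designed for fairness by Romero-Medina [14], Kuvalekar and Romero-Medina [15], Dworczak [16] and Tziavelis *et al.* [17]. IDA belongs to this family, and our contribution is its instance-wise guarantee. The charging argument of [1] descends from the analysis of LUCB [18] and is related to witness sets in computing under uncertainty [19]. The count in our Lemma 2 is a variant of the classical opposition-of-interests argument [3].

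### B. Contributions

We prove that in any market with truncated lists, at least half of the unmatched agents have not yet reached their partner in any given stable matching. Querying exactly the unmatched agents is therefore $2$-competitive, even when reading costs are arbitrary and unknown.

For random access, we identify a hardness parameter $H_{\mathrm{RA}}$ that equals the size of the smallest certificate up to constant factors. By running IDA with capped costs, we find a stable matching with $O(H_{\mathrm{RA}}\log(2n^2/H_{\mathrm{RA}}))$ queries.

We prove matching lower bounds in all three models. The resulting competitive ratios are as follows.

| Query model | Deferred acceptance (better direction) | Optimal ratio |
|---|---|---|
| Next-best with consent | $\Theta(n)$ | $2-O(1/n)$ |
| Random access | $\Theta(\sqrt n)$ | $\Theta(\log n)$ |
| Next-best | $\Theta(n)$ | $\Theta(n)$ |

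## II. Problem Setup

Let $n\ge2$ and $[n]=\{1,\dots,n\}$. Logarithms are to base $2$. The agents are a set $\mathcal M$ of $n$ men and a set $\mathcal W$ of $n$ women. A *profile* gives each agent $v$ a strict ranking of the whole other side. The rank of $u$ in this list is $r_v(u)\in[n]$, with $1$ the best. For a matching $\mu$, let $r_v(\mu)$ be the rank of the partner of $v$, or $n+1$ if $v$ is unmatched.

A pair $(m,w)$ *blocks* $\mu$ if $r_m(w)<r_m(\mu)$ and $r_w(m)<r_w(\mu)$. For $G\subseteq\mathcal M\times\mathcal W$, a matching $\mu\subseteq G$ is *stable in $G$* if no pair of $G$ blocks it. Deferred acceptance always finds such a matching [2]. Let $\mathcal S$ be the set of matchings that are stable in $\mathcal M\times\mathcal W$. All of them are perfect.

Each query reveals one *entry* $(v,u,r_v(u))$. A set of entries *certifies* $\mu$ if $\mu$ is stable in every profile that agrees with those entries. We consider three models.

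- **Random access (RA)** [4], [8]. A query asks an agent either for the person at a given rank or for the rank of a given person.
- **Next-best (NB)** [7]. A query asks an agent for the highest entry that it has not yet revealed.
- **Next-best with consent (NBC).** Queries are as in NB, but a certificate must also contain every agent's entry for its own partner. This reflects the usual clearinghouse rule that nobody is assigned an unlisted partner.

An algorithm, possibly randomized, is *valid* if the entries it reveals always certify its output. Let $\mathrm{OPT}_X$ be the least number of queries in model $X$ that certify some matching on the given profile. This is also the least cost that any valid algorithm has on that profile.

An algorithm is *$\rho$-competitive* if its expected number of queries is at most $\rho\cdot\mathrm{OPT}_X$ on every profile. We write $\rho_X(n)$ for the infimum of such $\rho$ over valid algorithms.

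## III. The IDA Algorithm

We state IDA for an abstract notion of cost. The algorithm may *pull* an agent at unit cost. Agent $v$ has disclosed its first $k$ choices once it has been pulled $c_v(k)$ times. Here $c_v$ is a nondecreasing integer-valued function with $c_v(0)=0$, which the algorithm need not know. After $T_v$ pulls, the *depth* of $v$ is
$$k_v=\max\{k\le n: c_v(k)\le T_v\}.$$
Next-best queries correspond to $c_v(k)=k$.

**Algorithm 1: Interleaved Deferred Acceptance (IDA)**

1. Form the graph $G(k)$ in (1) from the current depths.
2. Compute any matching $\mu$ that is stable in $G(k)$.
3. If $\mu$ is perfect, return it.
4. Pull each unmatched man and each unmatched woman once, and go to Line 1.

### A. Partition of the Pairs

For a depth vector $k$, the *mutually listed* pairs are
$$G(k):=\{(m,w): r_m(w)\le k_m,\ r_w(m)\le k_w\}. \tag{1}$$
All other pairs are postponed. In particular, if $m$ has listed $w$ but $w$ has not listed $m$, IDA does not try to find out whether she would accept him.

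### B. Stopping Rule

A matched agent has disclosed everyone it prefers to its partner. Once all agents are matched, no postponed pair can block, so IDA stops.

### C. Sampling Strategy

An unmatched man may need to go further down his list. Alternatively, he may already have passed his eventual partner, who has not yet reached him. IDA cannot tell these cases apart. Lemma 2 shows that the pulls wasted in the second case are paid for by useful pulls of other unmatched agents.

### D. Using Random Access

With random access, the algorithm can stop reading a long list and ask its owner only about relevant candidates. We model this by *caps* $L_{\mathcal M}$ and $L_{\mathcal W}$. Writing $L_v$ for the cap of $v$'s side, we set
$$c_v(k)=\min\{k,L_v\}. \tag{2}$$
An agent pulled at least $L_v$ times is *saturated*, and its depth is $n$. We simulate IDA with the following queries.

- At the $j$-th pull of $v$, for $j\le n$, ask $v$ for its $j$-th choice $u$, and ask $u$ for the rank of $v$.
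- For each saturated man and saturated woman, ask each for the rank of the other.

Let $N$ be the least power of two that is at least $n$.

**Algorithm 2: Capped-IDA**

1. For $\Lambda=N,2N,4N,\dots,N^2$, and for each pair of powers of two $L_{\mathcal M},L_{\mathcal W}\in[1,N]$ with $L_{\mathcal M}L_{\mathcal W}=\Lambda$, execute Lines 2 and 3.
2. Simulate IDA from scratch with the costs (2). Abandon the run if it would exceed $8\Lambda$ pulls.
3. If the run returns a matching, return that matching.

## IV. Bounds on the Query Complexity

### A. Query Complexity of IDA

Define
$$H(c):=\min_{\mu\in\mathcal S}\sum_v c_v(r_v(\mu)).$$

**Theorem 1 (Upper bound).** *For every profile and all cost functions, IDA returns a stable matching after at most $2H(c)$ pulls.*

For $c_v(k)=k$, the quantity $H(c)$ is the cost of an egalitarian stable matching [20], and it equals $\mathrm{OPT}_{\mathrm{NBC}}$. Indeed, consent forces every list to be read down to the partner, and these prefixes would expose any blocking pair.

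For random access, define
$$h(\mu):=\min_{A\subseteq\mathcal M,\ B\subseteq\mathcal W}\Big\{|A||B|+\sum_{v\notin A\cup B}r_v(\mu)\Big\},\qquad H_{\mathrm{RA}}:=\min_{\mu\in\mathcal S}h(\mu).$$
The sum pays for the agents whose lists are read down to their partners. The product pays for checking the remaining pairs one at a time.

**Theorem 2 (Upper bound under random access).** *We have $H_{\mathrm{RA}}/5\le\mathrm{OPT}_{\mathrm{RA}}\le2H_{\mathrm{RA}}$. Capped-IDA is valid and makes at most*
$$192\,H_{\mathrm{RA}}\log\frac{16n^2}{H_{\mathrm{RA}}}\quad\text{queries.}$$

**Remark 1.** Both algorithms run in polynomial time. Appendix B gives randomized variants with expected running times $O(\mathrm{OPT}_{\mathrm{NBC}}\log n)$ and $O(\mathrm{OPT}_{\mathrm{RA}}\log^5n)$.

**Remark 2.** Theorem 1 also covers bandit feedback. Suppose each agent runs its own sampling routine, which announces its choices in order and errs with probability at most $\delta/(2n)$. Let $c_v(k)$ be the number of samples drawn up to the $k$-th announcement. With probability at least $1-\delta$, IDA returns a stable matching after at most $2H(c)$ samples.

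### B. Lower Bounds

The factor $2$, the logarithm, and the consent requirement are all needed.

**Theorem 3 (Lower bounds).** *There is a constant $\gamma>0$ such that the following hold for all sufficiently large $n$ and every valid randomized algorithm in the stated model.*

1. *In RA, for every $\eta\in[n,\gamma n^2]$, some profile has $H_{\mathrm{RA}}\le9\eta$ and expected cost at least $\gamma\eta\log(n^2/\eta)$.*
2. *In NB, some profile has $\mathrm{OPT}_{\mathrm{NB}}\le6n$ and expected cost at least $n^2/144$.*
3. *In NBC, some profile has expected cost at least $(2-O(1/n))\,\mathrm{OPT}_{\mathrm{NBC}}$.*

**Corollary 1 (Optimal ratios).**
$$2-O(1/n)\le\rho_{\mathrm{NBC}}(n)\le2,\qquad \rho_{\mathrm{RA}}(n)=\Theta(\log n),\qquad \rho_{\mathrm{NB}}(n)=\Theta(n).$$
*Deterministic algorithms attain all three upper bounds.*

### C. Comparison to Deferred Acceptance

Under random access, men-proposing deferred acceptance corresponds to the choice $A=\emptyset$, $B=\mathcal W$ in the definition of $h$. It loses a factor $\Theta(\sqrt n)$ when both optimal sets have about $\sqrt n$ members.

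Under consent, deferred acceptance ends at a stable matching that is worst for the receiving side, and must read their lists down to it. This loses a factor $\Theta(n)$. Reading all lists at the same rate also loses $\Theta(n)$, so it matters that IDA pulls only unmatched agents. Appendix D proves these claims.

## V. Sketch of the Proofs of Theorems 1 and 2

The first lemma justifies the stopping rule.

**Lemma 1.** *A perfect matching that is stable in $G(k)$ belongs to $\mathcal S$.*

Fix $\mu^\star\in\mathcal S$ as the separator. Call $v$ *needy* if $k_v<r_v(\mu^\star)$. The next lemma is the counterpart of [1, Lemma 3].

**Lemma 2.** *Let $k$ be any depth vector, and let $\mu$ be stable in $G(k)$. At least half of the agents unmatched by $\mu$ are needy.*

An agent can be pulled at most $c_v(r_v(\mu^\star))$ times while it is needy, which gives Theorem 1. For Theorem 2, we first describe the certificates.

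**Lemma 3.** *For $\mu\in\mathcal S$, we have $n\le h(\mu)\le n^2$. Every certificate of $\mu$ has at least $\max\{n-1,\,h(\mu)-2n\}$ entries, and some RA certificate has at most $2h(\mu)$.*

The term $|A||B|$ is not a sum over agents, so Theorem 1 does not apply to it directly. Suitable caps replace it by such a sum.

**Lemma 4.** *Let $\Lambda\in[N,N^2]$ be a power of two.*

1. *Each run of Capped-IDA with parameter $\Lambda$ simulates IDA correctly and makes at most $48\Lambda$ queries.*
2. *If $\Lambda\ge H_{\mathrm{RA}}$, one of the pairs of caps for $\Lambda$ satisfies $H(c)\le4\Lambda$.*

The logarithm in Theorem 2 counts the pairs of caps. Full proofs are in Appendix A.

## VI. Conclusion and Future Direction

Querying the unmatched agents of both sides gives the optimal competitive ratio under consent, and capping their costs gives the optimal order under random access. With neither consent nor random access, reading every list is already optimal up to a constant factor.

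Our results concern balanced one-to-one markets with complete lists. Incomplete lists and capacities change the structure of certificates and need a separate analysis. We also do not resolve the question of [5] about comparison queries.

## Appendices

Appendix A proves the upper bounds, and Appendix B treats running time. Appendix C proves the lower bounds and Corollary 1. Appendix D analyzes the baselines.

### Appendix A. Proof of the Upper Bounds

**Proof of Lemma 1.** If $(m,w)$ blocks the matching $\mu$, then $r_m(w)<r_m(\mu)\le k_m$ and $r_w(m)<r_w(\mu)\le k_w$. Hence $(m,w)\in G(k)$, a contradiction. ∎

**Proof of Lemma 2.** Let $U$ be the set of unmatched agents and $U^\star\subseteq U$ the needy ones. Let
$$X=\{v:r_v(\mu)<r_v(\mu^\star)\}.$$
Every member of $X$ lies in a pair of $\mu\setminus\mu^\star$. No such pair has both members in $X$, since it would block $\mu^\star$. Thus $|X|\le|\mu\setminus\mu^\star|$.

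Now take a pair in $\mu^\star\setminus\mu$.

- If it lies in $G(k)$, it does not block $\mu$. Some member $v$ therefore has $r_v(\mu)\le r_v(\mu^\star)$. The two partners of $v$ differ, so $v\in X$.
- If it does not lie in $G(k)$, some member $v$ is needy. Either $v\in U^\star$, or $v$ is matched and $r_v(\mu)\le k_v<r_v(\mu^\star)$, so that $v\in X$.

These pairs are disjoint, so $|\mu^\star\setminus\mu|\le|X|+|U^\star|$. Therefore
$$|U^\star|\ge|\mu^\star\setminus\mu|-|\mu\setminus\mu^\star|=n-|\mu|=|U|/2.\qquad∎$$

**Proof of Theorem 1.** Let $\mu^\star$ attain $H(c)$. A needy agent has $T_v<c_v(r_v(\mu^\star))$, so at most $H(c)$ pulls go to needy agents. Each execution of Line 4 makes a positive number of pulls, and by Lemma 2 at least half of them go to needy agents. Thus IDA stops after at most $2H(c)$ pulls. Its output is stable by Lemma 1. ∎

Any profile that agrees with the revealed entries produces the same run, so those entries certify the output. With next-best queries, consent holds because $\mu\subseteq G(k)$.

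**Proof of Lemma 3.** Write $a=|A|$ and $b=|B|$. The expression defining $h(\mu)$ is at least $ab+2n-a-b\ge n$. It equals $n^2$ when $a=b=n$.

*Lower bounds.* With at most $n-2$ entries, two men and two women are unqueried. Among them are a man and a woman not matched to each other. They block $\mu$ in a consistent profile in which they rank each other first.

Next, fix a certificate. Let $A$ and $B$ be the sets of men and women $v$ for whom some rank smaller than $r_v(\mu)$ is unrevealed. Every other agent has at least $r_v(\mu)-1$ revealed entries.

Suppose that $(m,w)\in(A\times B)\setminus\mu$ and that neither of its two entries is revealed. If $m$ does not already prefer $w$ to his partner, exchange her with the woman at an unrevealed rank smaller than $r_m(\mu)$. Do the same in the list of $w$. The new profile is consistent and $(m,w)$ blocks $\mu$, a contradiction. The certificate therefore has at least
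$$ab-a+\sum_{v\notin A\cup B}(r_v(\mu)-1)\ge h(\mu)-2n$$
entries.

*Upper bound.* Take $A,B$ attaining $h(\mu)$. Read each agent outside $A\cup B$ down to its partner, and reveal the reverse of each entry read. Also reveal both entries of every pair in $A\times B$. This uses at most $2h(\mu)$ queries and reveals every $r_v(\mu)$. For each pair outside $\mu$, either both entries are known, or one member is known to prefer its partner. Hence $\mu$ is certified. ∎

**Proof of Lemma 4.** *Part 1.* Consider a pair in $G(k)$. If one member is unsaturated, the pair was found at one of that member's pulls. Otherwise both members are saturated. In both cases its two ranks are known. The simulation can therefore construct $G(k)$ and the preferences on it.

Suppose that $x$ men and $y$ women become saturated. Then $xL_{\mathcal M}+yL_{\mathcal W}\le8\Lambda$. The AM–GM inequality gives $xy\Lambda\le16\Lambda^2$. The run thus makes at most $16\Lambda+2xy\le48\Lambda$ queries.

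*Part 2.* Let $(\mu,A,B)$ attain $H_{\mathrm{RA}}$, with $a=|A|$ and $b=|B|$. Let $L_{\mathcal W}$ be the least power of two that is at least $\max\{a,\Lambda/N\}$, and let $L_{\mathcal M}=\Lambda/L_{\mathcal W}$. Both caps lie in $[1,N]$, and $aL_{\mathcal M}\le\Lambda$.

If $L_{\mathcal W}=\Lambda/N$, then $bL_{\mathcal W}\le\Lambda$. Otherwise $L_{\mathcal W}<2a$, so $bL_{\mathcal W}\le2ab\le2\Lambda$. Hence
$$H(c)\le aL_{\mathcal M}+bL_{\mathcal W}+\sum_{v\notin A\cup B}r_v(\mu)\le4\Lambda.\qquad∎$$

**Proof of Theorem 2.** Lemma 3 gives $\mathrm{OPT}_{\mathrm{RA}}\le2H_{\mathrm{RA}}$. Since $2n\le4(n-1)$, it also gives $H_{\mathrm{RA}}\le\mathrm{OPT}_{\mathrm{RA}}+2n\le5\,\mathrm{OPT}_{\mathrm{RA}}$.

Let $\Lambda^\star$ be the least power of two that is at least $H_{\mathrm{RA}}$. It lies in $[N,N^2]$. By Lemma 4 and Theorem 1, Capped-IDA stops at some $\Lambda\le\Lambda^\star$. Its output is stable on every profile, so it is valid.

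There are $\log(N^2/\Lambda)+1$ pairs of caps for each $\Lambda$. The total number of queries is at most
$$\sum_{j\ge0}48\,\frac{\Lambda^\star}{2^j}\Big(\log\frac{N^2}{\Lambda^\star}+j+1\Big)=96\Lambda^\star\Big(\log\frac{N^2}{\Lambda^\star}+2\Big).$$
The claim follows from $H_{\mathrm{RA}}\le\Lambda^\star<2H_{\mathrm{RA}}$ and $N<2n$. ∎

### Appendix B. Running Time

We work on a word RAM with unit-time queries.

**Theorem 4.** *There are valid randomized algorithms with expected running time $O(\mathrm{OPT}_{\mathrm{NBC}}\log n)$ in NBC and $O(\mathrm{OPT}_{\mathrm{RA}}\log^5n)$ in RA.*

**Proof.** We avoid recomputing the matching by letting the two sides propose in turn, as in [16] and [17]. The turns have random lengths.

*Proposals.* We maintain depths $k$, initially zero, and a matching $\mu$. The invariant is that $G(k)=\mu$ and that $k_v=r_v(\mu)$ for every matched $v$.

A proposal by an unmatched agent $v$ does nothing if $k_v=n$. Otherwise it increments $k_v$ and reads the person $u$ at that rank. If $r_u(v)\le k_u$, we match $v$ with $u$ and lower $k_u$ to $r_u(v)$. Any former partner of $u$ becomes unmatched and keeps its depth.

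This preserves the invariant. The test uses only entries already read, so it takes expected constant time with hashing. We stop when $\mu$ is perfect, and Lemma 1 gives validity.

*Phases.* A phase for one side, with budget $\beta$, consists of rounds. In a round, each agent of that side who is unmatched at its start proposes once. We draw $\theta$ uniformly from $[\beta]$ and end the phase just before the round that would contain the $\theta$-th proposal.

Let $H=\mathrm{OPT}_{\mathrm{NBC}}$, attained by $\mu^\star$. Let $\phi$ be the fraction of unmatched proposers who are needy at the end of the phase, with $\phi=0$ if there are none. The proposers' depths only increase, so even an unlimited phase has at most $H$ proposals by needy agents. The phase ends before a given round of size $u$ with probability at most $u/\beta$. Summing over rounds gives $\mathbb E\phi\le H/\beta$.

*Epochs.* An epoch is a men's phase followed by a women's phase. Let $u_1,u_2$ be the numbers of unmatched men after these phases, and let $\phi_1,\phi_2$ be the corresponding fractions. A man who is unmatched at the end was unmatched, with the same depth, after the first phase. Lemma 2 therefore gives
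$$u_2\le\phi_1u_1+\phi_2u_2.$$
If $\beta\ge12H$, Markov's inequality shows that both fractions are at most $1/3$ with probability at least $1/2$. In that case $u_2\le u_1/2$.

The number of unmatched men never increases. With $\ell=\lfloor\log n\rfloor+1$, the expected number of epochs until the matching is perfect is thus at most $2\ell$. A run of $8\ell$ epochs succeeds with probability at least $3/4$. Trying $\beta=n,2n,4n,\dots$ takes expected time $O(H\log n)$.

*Random access.* For each $\Lambda$ and each pair of caps in Algorithm 2, perform one such run from scratch with $\beta=48\Lambda$. Now call $v$ saturated while $k_v\ge L_v$. A saturated unmatched proposer immediately keeps proposing until it is matched or reaches depth $n$. These extra proposals are not counted in the rounds.

A counted proposal by a needy agent has $k_v<\min\{L_v,r_v(\mu^\star)\}$. The analysis above therefore applies with $H=H(c)$. By Lemma 4, for each $\Lambda\ge H_{\mathrm{RA}}$ some run succeeds with probability at least $3/4$.

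A run has $Q=O(\Lambda\log n)$ counted proposals, and an agent first saturates after making at least $L_v$ of them. Record both ranks of each pair in a counted proposal, and of each pair whose members have both been saturated. There are $O(Q+Q^2/\Lambda)=O(\Lambda\log^2n)$ recorded pairs.

An unsaturated agent $u$ has made a counted proposal to each of its first $k_u$ choices. A saturated proposer can thus be accepted only along a recorded pair. Using a search tree, it jumps from one recorded pair to the next, visiting each at most once per phase.

A phase therefore takes time $O(\Lambda\log^3n)$, and all runs for one $\Lambda$ take $O(\Lambda\log^5n)$. If every run fails, we use deferred acceptance at cost $O(n^2)$. Beyond $\Lambda^\star$, costs double while the probability of continuing falls by a factor of at least four. The expected time is $O(H_{\mathrm{RA}}\log^5n)$. ∎

### Appendix C. Proof of the Lower Bounds

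**Step 1: Switch markets.** All our instances are built from three components. Unspecified parts of lists are completed in a fixed arbitrary order.

- There are $D$ *filler couples*, whose members rank each other first.
- There are *switches* $\sigma_0,\dots,\sigma_J$. A switch of size $d\ge2$ has $d$ men and $d$ women, indexed modulo $d$. State $0$ matches man $i$ with woman $i$, and state $1$ matches man $i$ with woman $i+1$. Men rank their state-$0$ partners first, and women rank their state-$1$ partners first. An agent's partner in the other state is its *fallback*.
- There may be *fixed couples*. Each member lists only fillers and switch agents above its partner. Switch agents rank all fixed agents below their fallbacks.

Call a pair of switch agents *admissible* if each ranks the other at least as high as its fallback. Besides the pairs used by the two states, we allow at most one admissible pair for each $t<J$. This pair, called *link $t$*, joins a man of $\sigma_t$ to a woman of $\sigma_{t+1}$.

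For $s\in\{0,1\}^{J+1}$, let $\mu_s$ match all filler and fixed couples and put each $\sigma_t$ in state $s_t$.

**Lemma 5.** *The stable matchings are exactly the $\mu_s$ such that $s_t\le s_{t+1}$ whenever link $t$ is present.*

*Proof.* Consider a stable matching. It contains every filler couple. Each switch agent does at least as well as its fallback, because the fallback ranks it first. Switch agents are therefore matched along admissible pairs. The fixed agents are matched among themselves, and stability forces each fixed couple together.

The women of $\sigma_0,\dots,\sigma_t$ have admissible partners only among the men of these switches, so they use up all those men. Hence link $t$ is unused. The remaining admissible pairs form one cycle per switch, whose two perfect matchings are the two states. Thus the matching is some $\mu_s$.

Conversely, a pair blocking $\mu_s$ must be admissible. It cannot lie within a switch, since one side of each switch has its first choices. Link $t$ blocks exactly when both members have their fallbacks, that is, when $s_t=1$ and $s_{t+1}=0$. ∎

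Call a switch agent *deep* if it lists its first choice, then all fillers of the other side, then its fallback. Unless stated otherwise, a switch agent ranks its fallback second.

In each step below, we bound the average cost of a deterministic valid algorithm on a random profile. Averaging over the coins then gives the claim for randomized algorithms.

**Step 2: Random access.** Take $\gamma=2^{-131}$; we do not optimize constants. Set
$$g=\lfloor\eta/n\rfloor,\qquad J=\Big\lfloor\log\frac{n}{6g}\Big\rfloor,\qquad R=g2^J,\qquad Z=gR.$$
Then $J\ge128$, $6R\le n<12R$, and $\eta/24\le Z\le\eta/6$. Also $J\ge\frac12\log(n^2/\eta)$.

*Construction of instances.* Let $a_t=g2^t$ and $b_t=g2^{J-t}$. Switch $\sigma_t$ has size $a_t+b_t$, with $a_t$ deep men and $b_t$ deep women. There are $gJ$ fixed couples, whose members list all fillers and then each other. These components contain at most $5R$ men, so $D\ge R$. Call this profile, which has no links, the *base*.

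A *label* for link $t$ is a triple $(m,w,i)$. Here $m$ is a deep man of $\sigma_t$, $w$ is a deep woman of $\sigma_{t+1}$, and $i\in[D]$. To install the link, exchange $w$ with the $i$-th filler in the list of $m$, and exchange $m$ with the $i$-th filler in the list of $w$.

Choose all labels independently and uniformly. Let $P$ be the profile with all links, and let $P_j$ omit link $j$. The input is $P_j$, where $j$ is independent of the labels and uniform on the integers in $[J/5,4J/5]$. There are at least $J/2$ such integers.

*A cheap matching.* In $P_j$, the state with $s_t=1$ exactly for $t\le j$ is stable. Let $A$ contain the fixed men and the deep men of $\sigma_0,\dots,\sigma_j$. Let $B$ contain the fixed women and the deep women of the other switches.

Since $J\le2^{J/5}$, we have $|A|\le3g2^j$ and $|B|\le2g2^{J-j}$. Everyone else has a partner of rank at most $2$. Hence
$$H_{\mathrm{RA}}\le6Z+4n\le54Z\le9\eta.$$

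*Nondecreasing states are expensive.* If $s$ is nondecreasing, then $s_0=0$ or $s_J=1$. In either case, a group of $R$ deep agents on one side and the $gJ$ fixed agents on the other side have partners of rank greater than $R$.

If $A\cup B$ contains at least half of each group, then $|A||B|\ge JZ/4$. Otherwise the sum in $h$ is at least $JZ/2$. By Lemma 3, certifying $\mu_s$ takes at least $JZ/4-24Z\ge JZ/16$ queries.

*Finding the links.* Put $\tau=JZ/32$, and consider the first $\lfloor\tau\rfloor$ queries of the run on $P$. A query is *aimed at* link $t$ if it addresses a deep man of $\sigma_t$ or a deep woman of $\sigma_{t+1}$. It *hits* the link if its answer differs from the base answer.

Each query is aimed at no more than one link and corresponds to one base entry. The fraction of labels that alter this entry is at most
$$\max\Big\{\frac1{a_tb_{t+1}},\ \frac1{a_tD},\ \frac1{b_{t+1}D}\Big\}=\frac2Z.$$

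Suppose that link $t$ has received fewer than $Z/4$ queries and has not been hit. Each answer depends on at most one label. Given the history, the label of link $t$ is therefore uniform on at least half of its possible values. The next query aimed at it hits with probability at most $4/Z$.

Such queries hit at most $4\tau/Z$ links in expectation. Every other hit link has received at least $Z/4$ queries, and there are at most $4\tau/Z$ of those. The expected number of links hit is thus at most $8\tau/Z=J/4$. It follows that link $j$ is missed with probability at least $1/2$.

On that event, the runs on $P$ and $P_j$ agree for $\lfloor\tau\rfloor$ queries. If they had stopped by then, the output would be stable in $P$. Its state would be nondecreasing by Lemma 5, and certifying it would take more than $\tau$ queries, a contradiction. The expected cost on $P_j$ is therefore at least
$$\frac{\tau}{2}=\frac{JZ}{64}\ge\gamma\eta\log\frac{n^2}{\eta}.$$

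**Step 3: Next-best queries.**

*Construction of instances.* Let $J=\lfloor n/6\rfloor$. Switches $\sigma_0$ and $\sigma_J$ have size $J$, and the others have size $2$. The women of $\sigma_0$ and the men of $\sigma_J$ are deep.

There is one fixed couple $(m^\circ,w^\circ)$. The man $m^\circ$ lists the women of $\sigma_0$ and then $w^\circ$. The woman $w^\circ$ lists the men of $\sigma_J$ and then $m^\circ$. This leaves $D=n-4J+1\ge n/3$.

For each $t<J$, choose a man $m_t$ of $\sigma_t$ and a woman $w_{t+1}$ of $\sigma_{t+1}$. He lists his first choice, then her, then his fallback. She lists her first choice, all fillers, then him, then her fallback.

Call this profile $P$. Obtain $P_j$ by exchanging $m_j$ and the fallback in the list of $w_{j+1}$, which removes link $j$. The input is $P_j$ for uniform $j\in\{0,\dots,J-1\}$.

*A cheap certificate.* Take $s_t=1$ exactly for $t\le j$. Read every man down to his partner, using at most $3n+J$ queries. Any woman whom some man prefers to his partner either has her first choice or is $w_{j+1}$. Read these women down to their partners, using at most $2n$ queries. This certifies $\mu_s$, so $\mathrm{OPT}_{\mathrm{NB}}\le6n$.

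*Nondecreasing states are expensive.* Suppose $s_0=0$. If a woman of $\sigma_0$ has not revealed her fallback, she has not revealed $m^\circ$ either. Exchanging them gives a consistent profile in which she blocks with $m^\circ$. A certificate thus needs more than $JD$ queries. The case $s_J=1$ is symmetric.

*Finding the missing link.* The profiles $P$ and $P_j$ first differ at rank $D+2$ in the list of $w_{j+1}$. Within $JD/2$ queries, the run on $P$ reaches this rank for at most $J/2$ values of $j$. For every other $j$, the argument of Step 2 shows that the run on $P_j$ costs more than $JD/2$. The expected cost is at least $JD/4\ge n^2/144$.

**Step 4: Next-best queries with consent.**

*Construction of instances.* Take $R=\lfloor n/4\rfloor$ switches of size $2$, with no links or fixed couples. Then $D\ge2R$. Mark one man and one woman in each switch.

Independently for each switch, choose a marked agent and a number $\ell\in[R]$ uniformly at random. The chosen agent lists the first $\ell$ fillers between its first choice and its fallback. The other marked agent lists the first $2R$ fillers there. Giving each chosen agent its fallback shows that
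$$\mathbb E[\mathrm{OPT}_{\mathrm{NBC}}]\le4n+R(R+1)/2.$$

*The cost of one switch.* Fix the choices in all other switches, and let $Y$ be the number of queries to the two marked agents. In either state one of them receives its fallback and must reveal it. If $Y\le q\le2R$, the algorithm must have read rank $\ell+2$ of the chosen agent.

Until that query, the run agrees with a reference run in which both marked agents list $2R$ fillers. Each of the first $q$ queries to the marked agents in the reference run accounts for at most one of the $2R$ choices. Hence $\mathbb P[Y\le q]\le q/(2R)$, and
$$\mathbb EY\ge\sum_{q=0}^{2R-1}\Big(1-\frac q{2R}\Big)\ge R.$$
Summing over the switches, the competitive ratio is at least
$$\frac{R^2}{4n+R(R+1)/2}=2-O(1/n).$$
This completes the proof of Theorem 3. ∎

**Proof of Corollary 1.** The lower bounds follow from Theorem 3. For RA, take $\eta=n$ and use $\mathrm{OPT}_{\mathrm{RA}}\le2H_{\mathrm{RA}}$.

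Theorems 1 and 2 give the upper bounds for NBC and RA, since $H_{\mathrm{RA}}\ge n$. In NB, $2n(n-1)$ queries determine the whole profile, while $\mathrm{OPT}_{\mathrm{NB}}\ge n-1$ by Lemma 3. ∎

### Appendix D. Discussion of the Baselines

*Random access.* Let $(\mu,A,B)$ attain $H_{\mathrm{RA}}$. In men-proposing deferred acceptance, no man passes his partner in $\mu$ [2]. It therefore makes at most $H_{\mathrm{RA}}+n|A|$ proposals, at two queries each. The other direction makes at most $H_{\mathrm{RA}}+n|B|$. Since $\min\{|A|,|B|\}\le\sqrt{H_{\mathrm{RA}}}$ and $H_{\mathrm{RA}}\ge n$, the better direction is $O(\sqrt n)$-competitive.

For tightness, take $\lfloor\sqrt n\rfloor$ fixed couples whose members list all fillers first, and no switches. Then $H_{\mathrm{RA}}\le3n$, but both directions make $\Omega(n^{3/2})$ proposals.

*Consent.* Take $\lfloor n/4\rfloor$ switches of size $2$ without links. Give half of them one deep man and the others one deep woman. Then $\mathrm{OPT}_{\mathrm{NBC}}\le4n$. The two directions of deferred acceptance end in the all-$0$ and all-$1$ states, each of which has total rank $\Omega(n^2)$.

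Finally, take a single fixed couple whose members list all fillers first, and no switches. Again $\mathrm{OPT}_{\mathrm{NBC}}\le4n$, while reading all lists at the same rate costs $\Omega(n^2)$. An algorithm that never repeats a query makes at most $2n^2$ of them, so both ratios are $\Theta(n)$.

## References

[1] Y. Hou, V. Y. F. Tan, and Z. Zhong, "Almost optimal variance-constrained best arm identification," arXiv:2201.10142, 2022.

[2] D. Gale and L. S. Shapley, "College admissions and the stability of marriage," *American Mathematical Monthly*, vol. 69, 1962.

[3] D. E. Knuth, *Mariages stables et leurs relations avec d'autres problèmes combinatoires*. Presses de l'Université de Montréal, 1976.

[4] C. Ng and D. S. Hirschberg, "Lower bounds for the stable marriage problem and its variants," *SIAM Journal on Computing*, vol. 19, 1990.

[5] Y. A. Gonczarowski, N. Nisan, R. Ostrovsky, and W. Rosenbaum, "A stable marriage requires communication," *Games and Economic Behavior*, vol. 118, 2019.

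[6] R. Fagin, A. Lotem, and M. Naor, "Optimal aggregation algorithms for middleware," *Journal of Computer and System Sciences*, vol. 66, 2003.

[7] H. Hosseini, V. Menon, N. Shah, and S. Sikdar, "Necessarily optimal one-sided matchings," in *AAAI*, 2021.

[8] J. Peters, "Online elicitation of necessarily optimal matchings," in *AAAI*, 2022.

[9] N. Shah and Z. Yu, "The art of calling the winner by asking just enough questions: Competitive preference elicitation with next-best queries," arXiv:2608.29087, 2026.

[10] B. Rastegari, A. Condon, N. Immorlica, and K. Leyton-Brown, "Two-sided matching with partial information," in *ACM EC*, 2013.

[11] J. Drummond and C. Boutilier, "Preference elicitation and interview minimization in stable matchings," in *AAAI*, 2014.

[12] A. Athanasopoulos, A.-M. George, and C. Dimitrakakis, "Probably correct optimal stable matching under two-sided uncertainty," arXiv:2607.04824, 2026.

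[13] E. Bampis, K. Dogeas, T. Erlebach, N. Megow, J. Schlöter, and A. Trehan, "Competitive query minimization for stable matching with one-sided uncertainty," in *APPROX*, 2024.

[14] A. Romero-Medina, "Equitable selection in bilateral matching markets," *Theory and Decision*, vol. 58, 2005.

[15] A. Kuvalekar and A. Romero-Medina, "A fair procedure in a marriage market," *Review of Economic Design*, 2024.

[16] P. Dworczak, "Deferred acceptance with compensation chains," *Operations Research*, vol. 69, 2021.

[17] N. Tziavelis, I. Giannakopoulos, K. Doka, N. Koziris, and P. Karras, "Equitable stable matchings in quadratic time," in *NeurIPS*, 2019.

[18] S. Kalyanakrishnan, A. Tewari, P. Auer, and P. Stone, "PAC subset selection in stochastic multi-armed bandits," in *ICML*, 2012.

[19] R. Bruce, M. Hoffmann, D. Krizanc, and R. Raman, "Efficient update strategies for geometric computing with uncertainty," *Theory of Computing Systems*, vol. 38, 2005.

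[20] R. W. Irving, P. Leather, and D. Gusfield, "An efficient algorithm for the 'optimal' stable marriage," *Journal of the ACM*, vol. 34, 1987.
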